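# A weighted Sanov theorem for the two-parameter extended relative entropy, and its exact parameter range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<\beta<1<\alpha$. We prove that the two-parameter extended relative entropy $D_{\alpha,\beta}$, as a function of its second argument, is the large deviation rate of an empirical distribution with i.i.d. nonnegative weights if and only if $\alpha\le 3\beta$. Driving the weights by a finite Markov chain does not enlarge this range. As a function of its first argument, $D_{\alpha,\beta}$ is never a rate for such weights. The existence part follows from a general sufficient condition on $f$-divergences, stated in terms of operator monotone functions. We also determine the compact sets of orders on which every positive mixture of one-parameter divergences is a rate for i.i.d. nonnegative weights.

## 1 Introduction

The relative entropy $D_1(X\|Y)=\sum_j x_j\log(x_j/y_j)$ has two classical justifications. It is singled out by axioms [13], and by Sanov's theorem it is the exponent in the probability of an atypical empirical distribution [7]. The second fact is what connects it with free energy.

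For extended entropies, the axiomatic side is well developed. A two-parameter entropy was studied by Sharma and Taneja [18] and by Borges and Roditi [5]. It contains the entropies of Abe [1] and Kaniadakis [12]. Furuichi [8] gave axioms for the corresponding relative entropy
$$
D_{\alpha,\beta}(X\|Y)=\sum_{j=1}^n\frac{x_j^\alpha y_j^{1-\alpha}-x_j^\beta y_j^{1-\beta}}{\alpha-\beta},\qquad 0\le\beta\le1\le\alpha,\quad \alpha\ne\beta .
$$
He left open its connections with mathematical physics, including variational expressions for the free energy. In this paper we ask when $D_{\alpha,\beta}$ is itself the exponent of a probability.

All probability distributions below have positive entries. We normalize the one-parameter (Tsallis) relative entropy of order $q\in\mathbb R$ as
$$
D^{(q)}(X\|Y)=\frac{1-\sum_j x_j^qy_j^{1-q}}{q(1-q)},
$$
with the limits $D^{(0)}(X\|Y)=D_1(Y\|X)$ and $D^{(1)}(X\|Y)=D_1(X\|Y)$. Then
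$$
D^{(q)}(Y\|X)=D^{(1-q)}(X\|Y),\qquad
D_{\alpha,\beta}=\frac{\alpha(\alpha-1)}{\alpha-\beta}D^{(\alpha)}+\frac{\beta(1-\beta)}{\alpha-\beta}D^{(\beta)}. \tag{1}
$$
Both orders are present exactly when $0<\beta<1<\alpha$.

One approach to large deviations for extended entropies deforms the exponential function [15, 19]. We follow another, which keeps ordinary large deviations and gives each particle a random weight. It underlies the method of maximum entropy on the mean [9] and the simulation method of Broniatowski and Stummer [6]. In this setting $D^{(q)}$ is known to be a rate function for every $q\ge0$. Formula (1) does not transfer this fact to $D_{\alpha,\beta}$, because adding independent weights does not add their rate functions.

We prove the following for nonnegative weights with a finite exponential moment.

* For $0<\beta<1<\alpha$, the function $D_{\alpha,\beta}(X\|\,\cdot\,)$ is a rate if and only if $\alpha\le3\beta$, and $D_{\alpha,\beta}(\,\cdot\,\|X)$ is never a rate. Both statements hold for i.i.d. weights and for weights driven by a finite irreducible Markov chain (Theorem 3.1).
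* A smooth $f$-divergence is a rate for i.i.d. weights whenever its local order, defined in Section 3, has the form $q+g(t^{-2q})$ with $q>0$ and $g\ge0$ operator monotone (Theorem 3.2).
* All positive mixtures of the $D^{(p)}$, with $p$ in a given nonempty compact set, are rates for i.i.d. weights if and only if the set lies in $[q,3q]$ for some $q\ge0$ (Theorem 4.2).

Section 2 recalls the one-parameter result. Section 3 proves the main theorem, and Section 4 treats more general divergences. Section 5 gives the weights explicitly and derives the free energy formula. Section 6 compares the results with earlier criteria.

## 2 Review of the weighted Sanov theorem for one-parameter extended relative entropy

**Definition 2.1.** Nonnegative random variables $W_1,W_2,\dots$ are *Markov weights* if the following conditions hold.

* **(W1)** *Finite memory*: There is an irreducible Markov chain $(\xi_i)_{i\ge0}$ on a finite set, with transition matrix $(P_{\xi\xi'})$. Given the chain, the $W_i$ are independent, and $W_i$ has a law $Q_{\xi_{i-1}\xi_i}$.
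* **(W2)** *Exponential moment*: The matrix $M(\theta)$ with entries $P_{\xi\xi'}\int e^{\theta x}Q_{\xi\xi'}(dx)$ is finite for some $\theta>0$.

A chain with one state gives *i.i.d. weights*.

Let $K(\theta)$ be the logarithm of the spectral radius of $M(\theta)$, with $K(\theta)=\infty$ if some entry is infinite. The function $K$ is convex and nondecreasing, and $K(0)=0$. For i.i.d. weights, $K(\theta)=\log \mathbb E e^{\theta W_1}$. Put $K^*(t)=\sup_\theta\{\theta t-K(\theta)\}\ge0$.

Given $X$, divide $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_n$ with $\big||I_j|-Nx_j\big|\le1$. The *weighted empirical distribution* is the vector $L_N$ with entries
$$
L_{N,j}=\frac1N\sum_{i\in I_j}W_i .
$$

**Theorem 2.2 ([7, 16, 2]).** *For Markov weights, $L_N$ satisfies the large deviation principle on $\mathbb R^n$ with speed $N$ and rate*
$$
Y\longmapsto\sum_{j=1}^n x_jK^*(y_j/x_j). \tag{2}
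$$

The cited results give the case of one block, for every initial state. The blocks are combined by the Markov property. For i.i.d. weights this is Cramér's theorem.

**Definition 2.3.** The weights *realize* a function $\mathcal D(X,Y)$ if (2) equals $\mathcal D(X,Y)$ for all $n$ and all probability distributions $X,Y$.

Thus $X$ is always the reference distribution and $Y$ the observed one. A *generator* is a smooth function $\varphi$ on $(0,\infty)$ with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. Its $f$-divergence is
$$
D_\varphi(X\|Y)=\sum_j x_j\varphi(y_j/x_j).
$$

**Lemma 2.4.** *Markov weights realize $D_\varphi(X\|Y)$ if and only if*
$$
K(\varphi'(t))=t\varphi'(t)-\varphi(t)\qquad(t>0). \tag{3}
$$

*Proof*: If (3) holds, then $K'(\varphi'(t))=t$. Convexity of $K$ gives $K^*(t)=\varphi(t)$.

Conversely, suppose that the weights realize $D_\varphi$, and put $d=K^*-\varphi$. Taking $Y=X$ gives $d(1)=0$. For $0<t<1<t'$, take
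$$
X=\frac{(t'-1,\,1-t)}{t'-t},\qquad Y=(tx_1,\,t'x_2).
$$
This shows that $d(t)$ and $d(t')$ are finite and that $d(t)/(t-1)=d(t')/(t'-1)$. Hence $d$ is a constant multiple of $t-1$. The constant is zero, since $K^*\ge0$ and $\varphi(1)=\varphi'(1)=0$.

It follows that (3) holds with $K^{**}$ in place of $K$. The convex function $K$ agrees with $K^{**}$ on any open interval where $K^{**}$ is finite. This proves (3). ∎

The generator of $D^{(q)}$ has second derivative $t^{-q-1}$. The classification of exponential families with power variance functions therefore gives the following.

**Theorem 2.5 ([11, 6]).** *Let $c>0$. Then $cD^{(q)}(X\|Y)$ is realized by i.i.d. weights if and only if $q\ge0$. The weights are scaled Poisson for $q=0$, compound Poisson with gamma jumps for $0<q<1$, gamma for $q=1$, and exponentially tilted positive stable for $q>1$.*

## 3 Weighted Sanov theorem for two-parameter extended relative entropy

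**Theorem 3.1.** *Let $0<\beta<1<\alpha$ and $c>0$. The following are equivalent.*

* *(i) $\alpha\le3\beta$.*
* *(ii) $cD_{\alpha,\beta}(X\|Y)$ is realized by i.i.d. weights with an infinitely divisible law.*
* *(iii) $cD_{\alpha,\beta}(X\|Y)$ is realized by Markov weights.*

*Moreover, $cD_{\alpha,\beta}(Y\|X)$ is not realized by any Markov weights.*

For the Kaniadakis parameters $(1+\kappa,1-\kappa)$ with $0<\kappa<1$, condition (i) reads $\kappa\le1/2$. For the Abe parameters $(r,1/r)$ with $r>1$, it reads $r\le\sqrt3$.

The existence part follows from a general theorem. Define the *local order* of a generator by
$$
q_\varphi(t)=-1-\frac{t\varphi'''(t)}{\varphi''(t)}.
$$
For $cD^{(q)}$ it is the constant $q$.

**Theorem 3.2.** *Let $\varphi$ be a generator. Suppose that*
$$
q_\varphi(t)=q+g(t^{-2q})\qquad(t>0)
$$
*for some $q>0$ and some operator monotone function $g:(0,\infty)\to[0,\infty)$. Then $D_\varphi(X\|Y)$ is realized by i.i.d. weights with an infinitely divisible law.*

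We use three classical facts; see [17].

* **(F1)** *Bernstein*: A function $m$ on $(0,\infty)$ is completely monotone, meaning $(-1)^km^{(k)}\ge0$ for all $k\ge0$, if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. Finite pointwise limits of such functions are completely monotone.
* **(F2)** *Löwner*: A function $g:(0,\infty)\to[0,\infty)$ is operator monotone if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}g\ge0$ on the upper half-plane. In that case, for a finite positive measure $\tau$,
$$
g(x)=\int_{[0,\infty]}\frac{(1+\sigma)x}{x+\sigma}\,\tau(d\sigma).
$$
* **(F3)** *Herglotz–Nevanlinna*: If $F$ is holomorphic with $\operatorname{Re}F\ge0$ on $\operatorname{Re}s>0$, and is real on $(0,\infty)$, then for some $b\ge0$ and some positive measure $\mu$,
$$
F(s)=bs+\int_{[0,\infty)}\frac{s}{s^2+\lambda^2}\,\mu(d\lambda).
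$$

The main step is the following lemma.

**Lemma 3.3.** *Let $k\ge1$ and $a_j,\sigma_j>0$, and put*
$$
H(z)=\prod_{j=1}^k(1+z^2/\sigma_j)^{a_j},\qquad \Psi(z)=\int_0^zH(y)\,dy .
$$
*Let $\Phi$ be the inverse of $\Psi$ on $(0,\infty)$. Then $\Phi^{-\gamma}$ is completely monotone for every $\gamma>0$.*

*Proof*: The function $H$ is holomorphic and has no zeros on the union of the right half-plane and a small disc around $0$. Put
$$
P(z)=1+\frac{zH'(z)}{H(z)}=1+\sum_j\frac{2a_jz^2}{z^2+\sigma_j}.
$$
If $0<\arg z<\pi/2$, each term of the sum has argument in $(0,2\arg z)$. Hence
$$
0<\arg P(z)<2\arg z. \tag{4}
$$

Fix $0<\chi<\pi/2$. Let $z(\rho)$, for $\rho\ge0$, solve
$$
z'=e^{i\chi}/H(z),\qquad z(0)=0 .
$$
Then $\Psi(z(\rho))=s$, where $s=\rho e^{i\chi}$. Let $\eta=\arg z$ and $\omega=\arg(zH(z))$ be the continuous branches that tend to $\chi$ as $\rho\to0$. Logarithmic differentiation gives
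$$
\eta'=\frac{\sin(\chi-\omega)}{|zH(z)|},\qquad
\omega'=\frac{|P(z)|\sin(\arg P(z)+\chi-\omega)}{|zH(z)|}. \tag{5}
$$

We claim that for $\rho>0$, as long as the solution exists,
$$
0<\eta<\chi<\omega<3\chi. \tag{6}
$$
With $C=\frac13\sum_j a_j/\sigma_j>0$ we have
$$
z=s-Cs^3+O(s^5),\qquad zH(z)=s+2Cs^3+O(s^5).
$$
Since $\sin2\chi>0$, (6) holds for small $\rho$.

Suppose that (6) first fails at $\rho_1$. Before $\rho_1$ we have $0<\omega-\chi<\pi$, so $\eta$ decreases by (5), and $\eta(\rho_1)<\chi$. Since $\Psi(z(\rho_1))$ is not real, $z(\rho_1)\notin[0,\infty)$, and so $\eta(\rho_1)>0$. Therefore $\omega(\rho_1)$ equals $\chi$ or $3\chi$.

* If $\omega(\rho_1)=\chi$, then (4) and (5) give $\omega'(\rho_1)>0$.
* If $\omega(\rho_1)=3\chi$, then $-\pi<\arg P-2\chi<0$ by (4), so $\omega'(\rho_1)<0$.

Neither is possible at a first exit from $(\chi,3\chi)$. This proves (6).

On the closed sector $0\le\arg z\le\chi$, the function $|H|$ is bounded below by a positive constant. Hence $z'$ is bounded, and the solution exists for all $\rho\ge0$. Negative $\chi$ are handled by conjugation, and for $\chi=0$ the solution is $\Phi$.

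Consequently, for each $s$ with $\operatorname{Re}s>0$, the problem $\dot z=s/H(z)$, $z(0)=0$ has a solution up to time $1$. Its value at time $1$ is holomorphic in $s$, is nonzero, and extends $\Phi$. Put
$$
F(s)=\frac{s^2\Phi'(s)}{\Phi(s)}=\frac{s^2}{\Phi(s)H(\Phi(s))}.
$$
For $\arg s=\chi>0$, its argument is $2\chi-\omega$, which lies in $(-\chi,\chi)$ by (6). By symmetry, $\operatorname{Re}F>0$ on the whole right half-plane. Dividing the formula in (F3) by $s^2$, we obtain
$$
\frac{\Phi'(s)}{\Phi(s)}=\int_0^\infty e^{-sx}\left(b+\int_{[0,\infty)}\frac{1-\cos\lambda x}{\lambda^2}\,\mu(d\lambda)\right)dx\qquad(s>0),
$$
where the quotient is $x^2/2$ at $\lambda=0$. Thus $\Phi'/\Phi$ is completely monotone.

Finally, $m=\Phi^{-\gamma}$ satisfies $-m'=\gamma(\Phi'/\Phi)m$. Leibniz's rule and induction show that $m$ is completely monotone. ∎

*Proof of Theorem 3.2*: Put $z=t^{-q}$ and $H(z)=t^{q+1}\varphi''(t)/q$. The hypothesis becomes
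$$
\frac{zH'(z)}{H(z)}=\frac{g(z^2)}{q}. \tag{7}
$$
Thus $H$ is positive and nondecreasing. The function $\Psi(z)=\int_0^zH$ is therefore a bijection of $(0,\infty)$, with inverse $\Phi$. With $s_0=\Psi(1)$ we have $\varphi'(t)=s_0-\Psi(t^{-q})$. Hence $m=\Phi^{-1/q}$ satisfies
$$
m(s_0-\varphi'(t))=t. \tag{8}
$$

Approximate the measure $\tau$ in (F2) weakly on $[0,\infty]$ by nonzero measures with finite support in $(0,\infty)$. The resulting functions $g_l$ converge to $g$ locally uniformly on $(0,\infty)$. Define $H_l$ by (7) with $g_l$ in place of $g$, and with $H_l(1)=H(1)$. Define $\Psi_l$ and $\Phi_l$ accordingly.

Each $H_l$ is a positive multiple of a product as in Lemma 3.3. The multiple only rescales the argument of $\Phi_l$, so $\Phi_l^{-1/q}$ is completely monotone. Also $H_l\to H$ locally uniformly, and $H_l\le H(1)$ on $(0,1)$. Hence $\Psi_l\to\Psi$ and $\Phi_l\to\Phi$ pointwise. By (F1),
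$$
m(s)=\int e^{-sx}\,U(dx)
$$
for a positive measure $U$. Since $m(\infty)=0$, this measure has no atom at $0$.

Put
$$
\Pi(dx)=x^{-1}e^{-s_0x}\,U(dx). \tag{9}
$$
Then $\int x\,\Pi(dx)=m(s_0)=1$. So there is a nonnegative infinitely divisible random variable with
$$
K(\theta)=\int(e^{\theta x}-1)\,\Pi(dx).
$$
For $\theta<s_0$ this is finite, and $K'(\theta)=m(s_0-\theta)$. By (8), $K'(\varphi'(t))=t$. Together with $K(0)=0$, this gives (3). ∎

We turn to nonexistence. Suppose that $\Theta(w)=\varphi'(e^{-w})$ extends to an entire function. Put
$$
\Lambda(w)=\int_0^we^{-\zeta}\Theta'(\zeta)\,d\zeta,\qquad s_0=\varphi'(\infty)\in(0,\infty].
$$
Equation (3) then says that $K(\Theta(w))=\Lambda(w)$ for real $w$. Let $G$ be the connected component of $\{w\in\mathbb C:\operatorname{Re}\Theta(w)<s_0\}$ that contains $\mathbb R$.

**Lemma 3.4.** *Suppose that $\Theta$ is entire and that Markov weights realize $D_\varphi(X\|Y)$. Then*
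$$
\operatorname{Re}\Lambda(w)\le K(\operatorname{Re}\Theta(w))\qquad(w\in G). \tag{10}
$$
*If the weights are i.i.d., then $R=M'/M$ is holomorphic on $\Theta(G)$, and*
$$
R(\Theta(w))=e^{-w},\qquad R'(\Theta(w))\,\Theta'(w)\ne0\qquad(w\in G). \tag{11}
$$

*Proof*: By (3) and nonnegativity of the weights, $M$ is holomorphic on $\operatorname{Re}\theta<s_0$. The function $\det\big(e^{\Lambda(w)}I-M(\Theta(w))\big)$ is holomorphic on $G$ and vanishes on $\mathbb R$. Hence $e^{\Lambda(w)}$ is an eigenvalue of $M(\Theta(w))$ throughout $G$. The entries of this matrix are bounded in modulus by those of $M(\operatorname{Re}\Theta(w))$. Comparing spectral radii gives (10).

For i.i.d. weights we obtain $M(\Theta(w))=e^{\Lambda(w)}\ne0$. Logarithmic differentiation gives the first formula in (11), because $\Theta'\not\equiv0$. One more differentiation gives the second. ∎

For a nonzero finite positive measure $\nu$ with compact support in $\mathbb R$, put $D_\nu=\int D^{(p)}\,\nu(dp)$. Its generator satisfies
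$$
\Theta(w)=\int\frac{1-e^{pw}}{p}\,\nu(dp),\qquad
\Lambda(w)=\int\frac{1-e^{(p-1)w}}{p-1}\,\nu(dp), \tag{12}
$$
where a quotient with zero denominator is read as $-w$.

**Lemma 3.5.** *If $\nu$ has finite support containing a negative number, then $D_\nu(X\|Y)$ is not realized by Markov weights.*

*Proof*: Suppose that it is realized. Let $-r<0$ be the smallest point of the support, and let $b$ be its mass. Here $s_0=\infty$, so $G=\mathbb C$. Take $w=u+2\pi i/(r+1)$ and let $u\to-\infty$. By (12),
$$
\operatorname{Re}\Lambda(w)\sim\frac{b}{r+1}e^{-(r+1)u},\qquad
\operatorname{Re}\Theta(w)=\frac br e^{-ru}\left(\cos\frac{2\pi r}{r+1}+o(1)\right).
$$
Choose $\delta>0$ with $e^{-r\delta}>\cos(2\pi r/(r+1))$. Then $\operatorname{Re}\Theta(w)\le\Theta(u+\delta)$ for all sufficiently negative $u$. Since $K$ is nondecreasing, (10) gives $\operatorname{Re}\Lambda(w)\le\Lambda(u+\delta)$. In the limit this says $1\le e^{-(r+1)\delta}$, which is false. ∎

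*Proof of Theorem 3.1*: Put
$$
A=\frac{c(\alpha-1)}{\alpha-\beta},\qquad B=\frac{c(1-\beta)}{\alpha-\beta}. \tag{13}
$$
By (1), the generator of $cD_{\alpha,\beta}(X\|Y)$ has $\varphi'(t)=c-At^{-\alpha}-Bt^{-\beta}$. In particular $s_0=c$.

*(i) implies (ii).* The local order is $\beta+g(t^{-2\beta})$, where
$$
g(x)=(\alpha-\beta)\frac{\alpha Ax^\lambda}{\alpha Ax^\lambda+\beta B},\qquad \lambda=\frac{\alpha-\beta}{2\beta}.
$$
By (i), $0<\lambda\le1$. So $g$ is a composition of operator monotone functions, and Theorem 3.2 applies.

*(ii) implies (iii).* This holds by definition.

*(iii) implies (i).* Suppose that $\alpha>3\beta$. The domain $G$ is the component of $\{\operatorname{Re}\psi>0\}$ containing $\mathbb R$, where
$$
\psi(w)=c-\Theta(w)=Ae^{\alpha w}+Be^{\beta w}.
$$
Because $\alpha>3\beta$, we can choose $v_1$ with
$$
\frac{3\pi}{2\alpha}<v_1<\min\left\{\frac{\pi}{2\beta},\frac{2\pi}{\alpha}\right\}.
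$$
Both $\cos\alpha v_1$ and $\cos\beta v_1$ are positive. Writing $w=u+iv$, we have $\operatorname{Re}\psi>0$ on each of the following sets:

* the segment $0\le v\le v_1$ for sufficiently negative $u$, where the term of order $\beta$ dominates;
* the whole line $v=v_1$;
* the segment $v_1\le v\le2\pi/\alpha$ for sufficiently large $u$, where the term of order $\alpha$ dominates.

Hence $w=u+2\pi i/\alpha$ belongs to $G$ for large $u$.

As $u\to\infty$ we have $\operatorname{Re}\psi(w)\sim Ae^{\alpha u}$. Thus $\operatorname{Re}\Theta(w)=\Theta(u')$ for a real $u'$ with $u'-u\to0$, and (10) gives $\operatorname{Re}\Lambda(w)\le\Lambda(u')$. Since $\beta<1$,
$$
\Lambda(\zeta)=-\frac{\alpha A}{\alpha-1}e^{(\alpha-1)\zeta}+O(1)\qquad(\operatorname{Re}\zeta\to\infty).
$$
Dividing the inequality by $e^{(\alpha-1)u}$ and taking the limit gives $\cos(2\pi/\alpha)\ge1$. This is impossible for $\alpha>1$.

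Finally, by (1), $cD_{\alpha,\beta}(Y\|X)$ is a positive combination of $D^{(1-\alpha)}(X\|Y)$ and $D^{(1-\beta)}(X\|Y)$. Since $1-\alpha<0$, Lemma 3.5 proves the last assertion. ∎

## 4 Characterizations of realizable divergences

The deformed logarithms behind the entropies in [1, 5, 12] are entire functions of $\log t$. For i.i.d. weights, the last assertion of Theorem 3.1 extends to every superlinear generator of this kind, with the ordinary relative entropy as the only exception.

**Theorem 4.1.** *Let $\varphi$ be a generator such that $\varphi'(\infty)=\infty$ and $\varphi'(t)$ is an entire function of $\log t$. Then $D_\varphi(X\|Y)$ is realized by i.i.d. weights if and only if $D_\varphi(X\|Y)=cD_1(Y\|X)$ for some $c>0$.*

*Proof*: Scaled Poisson weights realize $cD_1(Y\|X)$. Conversely, suppose that $D_\varphi$ is realized. Then (11) holds on $G=\mathbb C$.

If $\Theta(w_1)=\Theta(w_2)$, then $w_2-w_1\in2\pi i\mathbb Z$ by (11). Also $R$ is injective near $\Theta(w_1)$. So (11) gives $\Theta(w+w_2-w_1)=\Theta(w)$ near $w_1$, and hence everywhere. Thus $\Theta$ takes equal values only at points that differ by a period in $2\pi i\mathbb Z$.

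Suppose that there is a nonzero such period, and let $2\pi ik$, with $k\ge1$, generate the group of these periods. Then $\Theta(w)=T(e^{w/k})$, where $T$ is holomorphic and injective on $\mathbb C\setminus\{0\}$. An injective function has no essential singularity, so $T(z)=a+bz$ or $T(z)=a+b/z$. Since $\Theta(0)=0$ and $\Theta(-\infty)=\infty$, we obtain $\Theta(w)=b(e^{-w/k}-1)$ with $b>0$. By (12), $D_\varphi$ is a positive multiple of $D^{(-1/k)}$. This contradicts Lemma 3.5.

Therefore $\Theta$ is an injective entire function, and so it is affine. This gives $\varphi'(t)=c\log t$ with $c>0$. ∎

The ratio $3$ also governs mixtures with any number of orders.

**Theorem 4.2.**

* *(a) Let $\beta<\alpha$ be real numbers and let $a,b>0$. Then $aD^{(\alpha)}+bD^{(\beta)}$ is realized by i.i.d. weights if and only if $\alpha\le3\beta$.*
* *(b) Let $S\subset\mathbb R$ be nonempty and compact. The divergence $D_\nu$ is realized by i.i.d. weights for every nonzero finite positive measure $\nu$ on $S$ if and only if $S\subset[q,3q]$ for some $q\ge0$. In that case the weights are infinitely divisible.*

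*Proof*: We first prove sufficiency in (b). The case $q=0$ is the Poisson case. Let $q>0$, and put $h(w)=\int e^{pw}\,\nu(dp)$. The local order of $D_\nu$ at $t=e^{-w}$ is $h'(w)/h(w)$, which is at least $q$.

For $w=u+iv$ with $|v|<\pi/(2q)$,
$$
\operatorname{Re}\big(e^{-2iqv}h(w)\big)=\int e^{pu}\cos((p-2q)v)\,\nu(dp)>0 .
$$
So $h$ has no zeros in this strip. In the upper half of the strip,
$$
\operatorname{Im}\big(h'(w)\overline{h(w)}\big)=\frac12\iint(p-p')\sin((p-p')v)\,e^{(p+p')u}\,\nu(dp)\,\nu(dp')\ge0,
$$
because $|p-p'|v<\pi$. The map $x=e^{2qw}$ takes the strip conformally onto $\mathbb C\setminus(-\infty,0]$. By (F2), $g(x)=h'(w)/h(w)-q$ is operator monotone, and Theorem 3.2 applies.

This also proves sufficiency in (a), since $\beta<\alpha\le3\beta$ forces $\beta>0$.

For necessity in (a), Lemma 3.5 excludes $\beta<0$ and Theorem 4.1 excludes $\beta=0$. Suppose that $0<3\beta<\alpha$. Put $v_0=\pi/(\alpha-\beta)$, so that $\beta v_0<\pi/2$. On the line $w=u+iv_0$,
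$$
-\Theta'(w)=e^{\beta w}\big(b-ae^{(\alpha-\beta)u}\big),\qquad
s_0-\Theta(w)=e^{\beta w}\left(\frac b\beta-\frac a\alpha e^{(\alpha-\beta)u}\right).
$$
The first expression vanishes at some $u=u_0$. The second has positive real part for all $u\le u_0$. A vertical segment far to the left joins this half-line to $\mathbb R$ within $\{\operatorname{Re}\Theta<s_0\}$. Thus $\Theta'$ has a zero in $G$, which contradicts (11).

For necessity in (b), Lemma 3.5 gives $\min S\ge0$. If $S$ has more than one point, (a) gives $\max S\le3\min S$. ∎

Part (a) shows that the exponent $2q$ in Theorem 3.2 cannot be increased. Indeed, the local order of $D^{(q)}+D^{(q+r)}$ is $q+g(t^{-r})$ with $g(x)=rx/(1+x)$, and i.i.d. weights do not realize this divergence when $r>2q$.

## 5 Properties of the weights

In this section $0<\beta<1<\alpha\le3\beta$. By (3), the law of the i.i.d. weights in Theorem 3.1 is unique. We now compute it.

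**Proposition 5.1.** *With $A,B$ as in (13), the i.i.d. weights realizing $cD_{\alpha,\beta}(X\|Y)$ have no drift and have Lévy measure*
$$
\Pi(dx)=\frac{e^{-cx}}{\alpha x^2}\sum_{k=0}^\infty\frac{(Bx)^k(Ax)^{(1-k\beta)/\alpha}}{k!\,\Gamma\big(1+(1-k\beta)/\alpha\big)}\,dx\qquad(x>0), \tag{14}
$$
*where $1/\Gamma$ is zero at the poles of $\Gamma$.*

*Proof*: By (8), $m=m(s)$ solves $Am^{-\alpha}+Bm^{-\beta}=s$. Put $\gamma=1/\alpha$, $\delta=\beta/\alpha$ and $\varepsilon=BA^{-\delta}s^{\delta-1}$. Then
$$
m=(A/s)^\gamma(1+\zeta)^{-\gamma},\qquad \zeta=-\varepsilon(1+\zeta)^\delta .
$$
For large $s$, Lagrange inversion gives the absolutely convergent series
$$
m(s)=\gamma(A/s)^\gamma\sum_{k=0}^\infty\frac{\Gamma(\gamma+k-k\delta)}{k!\,\Gamma(1+\gamma-k\delta)}\,\varepsilon^k .
$$
Now $\Gamma(\gamma+k-k\delta)\,s^{-\gamma-k+k\delta}$ is the Laplace transform of $x^{\gamma+k-k\delta-1}$. Absolute convergence allows us to interchange the sum and the integral. Uniqueness of Laplace transforms identifies $U$, and (9) gives (14). ∎

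The terms of (14) have both signs. The nonnegativity of their sum is a consequence of Theorem 3.1.

The next proposition gives a variational expression of the kind asked for in [8]. It identifies the minimum of energy plus $D_{\alpha,\beta}$ with the free energy of a system of particles.

**Proposition 5.2.** *Take the i.i.d. weights realizing $D_{\alpha,\beta}(X\|Y)$. For real energies $E_1,\dots,E_n$, put*
$$
Z_N=\mathbb E\Big[e^{-N\sum_jE_jL_{N,j}}\;\mathbf 1\Big\{\Big|\sum_jL_{N,j}-1\Big|\le N^{-1/3}\Big\}\Big].
$$
*Then*
$$
-\lim_{N\to\infty}\frac{\log Z_N}{N}
=\min_Y\Big\{\sum_jE_jy_j+D_{\alpha,\beta}(X\|Y)\Big\}
=\max_{\mu\in\mathbb R}\Big\{\mu-\sum_jx_jK(\mu-E_j)\Big\},
$$
*where $Y$ ranges over probability distributions.*

*Proof*: The function $K'$ is an increasing bijection from $(-\infty,1)$ onto $(0,\infty)$. Hence there is a unique $\mu^*<1+\min_jE_j$ for which the numbers $y_j^*=x_jK'(\mu^*-E_j)$ sum to $1$.

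Summing the inequalities
$$
x_jK^*(y_j/x_j)\ge(\mu-E_j)y_j-x_jK(\mu-E_j)
$$
shows that every value in the minimum is at least every value in the maximum. Equality holds at $(Y^*,\mu^*)$. This proves the second equality.

For the first, tilt the law of each weight in $I_j$ by $e^{(\mu^*-E_j)W_i}$. Under the tilted law, $T_N=\sum_jL_{N,j}$ has mean $1+O(1/N)$ and variance $O(1/N)$. So the event $|T_N-1|\le N^{-1/3}$ has tilted probability tending to $1$. The claim follows from
$$
Z_N=e^{\sum_j|I_j|K(\mu^*-E_j)}\;\widetilde{\mathbb E}\Big[e^{-N\mu^*T_N}\,\mathbf 1\{|T_N-1|\le N^{-1/3}\}\Big].\qquad ∎
$$

## 6 Conclusion

The axioms in [8] treat all parameters with $0<\beta<1<\alpha$ alike, whereas the weighted Sanov theorem divides them along the line $\alpha=3\beta$. It also distinguishes the two arguments. The order $D_{\alpha,\beta}(Y\|X)$, which is the usual one in minimum relative entropy principles, cannot arise from the weights of Definition 2.1.

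For i.i.d. weights, our question is closely tied to deciding whether $V=1/\varphi''$ is the variance function of a natural exponential family. The closest earlier results belong to that theory.

* Bar-Lev's criterion (see [14]) treats power series $V$ with nonnegative coefficients. It does not apply to $D_{\alpha,\beta}$, for which $V$ behaves like $t^{1+\alpha}$ at zero and like the lower power $t^{1+\beta}$ at infinity. Theorem 3.2 supplies an infinite-dimensional class of variance functions with decreasing local order. Examples are $t^{1+q}(1+t^{-r})^{-\gamma}$ and $t^{1+q}e^{-t^{-r}}$, for $\gamma>0$ and $0<r\le2q$.
* For orders in $[q,2q]$, existence can also be deduced from first passage theory [4, Chapter VII]. In that range $\Psi$ is the Laplace exponent of a Lévy process without positive jumps, so its inverse is a Bernstein function. Such an exponent grows at most quadratically, so this argument stops at $2q$. Lemma 3.3 reaches the exact boundary without an underlying process.
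* Excluding variance functions by continuing the mean to complex arguments is an established idea [3, 14]. Our use of (10) is in the spirit of Marcinkiewicz's theorem on characteristic functions. It handles Markov weights, whose leading eigenvalue may have branch points.
* The series in (14) is a Wright function with first parameter $-\beta/\alpha$. The value $-1/3$ is a known transition point in the asymptotics of such functions [20, 10].

Theorem 3.2 is only a sufficient condition, and Theorem 4.2 does not classify all individual mixtures of three or more orders. The nonexistence results do not cover long-range dependence, spatially varying weights or higher-dimensional lattice systems.
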